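# Differential transcendence of first return generating functions on Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the large-$c$ approximations to the first return time distribution on Erdős–Rényi graphs of mean degree $c$ can be improved to an exact formula. In the limit of infinitely many vertices, we prove that for every $c>0$ the averaged generating function satisfies no algebraic differential equation, linear or nonlinear. The same holds for the averaged resolvents of the adjacency matrix and of the ordinary and normalized Laplacians, and also on the giant component when $c>1$. When $c$ is an algebraic number, the first return probabilities at even times are algebraically independent. Among supercritical configuration models with finite degree variance and smallest nonzero degree other than 2, only the regular graphs have a first return generating function that satisfies an algebraic differential equation.

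## 1 Introduction

The time a random walker needs to come back to its starting point is one of the simplest probes of the geometry of a network. Large sparse random graphs look locally like trees, and returns on trees obey elementary recursions. It is therefore natural to hope for exact formulas.

On random regular graphs this hope is fulfilled. In the infinite graph limit, Tishby, Biham and Katzav [1] express the first return probabilities through Catalan numbers, and the generating function solves a quadratic equation. For fluctuating degrees, approximations were developed in [2, 3]. Evnin and Horinouchi [4] treated Erdős–Rényi graphs of mean degree $c$ by statistical field theory. They reduced the problem to a nonlinear integral equation with a Bessel kernel and solved it to order $1/c^2$. The outcome is again an algebraic generating function, already very accurate at $c=8$. They point out that exact solutions of their equation are poorly understood.

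The situation is similar for the spectra of sparse random graphs, which are governed by integral equations of the same kind [5, 6]. For the adjacency matrix, every order of the $1/c$ expansion is an algebraic function [7], but no explicit formula for the full answer is known.

Our aim is to show how far such formulas can go. A function $y(x)$ is *differentially algebraic* if

$$P(x,y,y',\dots,y^{(r)})=0 \tag{1.1}$$

for some nonzero polynomial $P$ with complex coefficients. Otherwise it is *differentially transcendental*. The differentially algebraic functions include the algebraic and elementary functions, Bessel and hypergeometric functions with fixed parameters, elliptic and modular functions, and Painlevé transcendents. The class is closed under arithmetic operations, differentiation, indefinite integration, composition, inversion and analytic continuation (see [8]). Differential transcendence thus excludes every finite formula made from these ingredients.

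Let $f(n)$ be the averaged probability of a first return after $2n$ steps, starting from a non-isolated vertex. Throughout, the number of vertices $N$ is sent to infinity first. Put $F(x)=\sum_{n\ge1}f(n)x^n$, so that the function approximated in [4] is $F(z^2)$.

**Theorem 1.** *For Erdős–Rényi graphs of any mean degree $c>0$, $F$ is differentially transcendental. So are the Stieltjes transforms of the limiting eigenvalue distributions of the adjacency matrix, the Laplacian and the normalized Laplacian. For $c>1$, all four statements also hold on the giant component.*

The obstruction does not require small components or leaves. Consider a configuration model with degree distribution $\pi_d$. A vertex reached along an edge has $k$ further neighbors with probability $p_k\propto(k+1)\pi_{k+1}$.

**Theorem 2.** *Suppose that $1<\sum_k kp_k<\infty$ and that the smallest nonzero degree is not 2. Then $F$ is differentially algebraic if and only if $p$ is concentrated on one value, that is, in the regular case.*

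For example, a random cubic graph loses its solvability as soon as an arbitrarily small positive fraction of its vertices is given degree 4. For Erdős–Rényi graphs we can say more in two directions.

**Theorem 3.** *For Erdős–Rényi graphs whose mean degree $c>0$ is an algebraic number, the numbers $f(1),f(2),f(3),\dots$ are algebraically independent over $\mathbb Q$.*

At $c=8$, say, a formula whose Taylor coefficients are algebraic over a field generated by $r$ constants can therefore give at most $r$ of the probabilities exactly.

**Theorem 4.** *For Erdős–Rényi graphs, $F$, viewed as a power series in $x$ with coefficients depending on $c$, satisfies no algebraic partial differential equation in $(c,x)$ on any interval of values of $c$.*

The closest earlier obstruction comes from the infinitely many atoms that finite branches produce in the spectrum [9, 10]. Atoms give infinitely many singularities, which rules out algebraic equations and *linear* differential equations with polynomial coefficients. That argument says nothing about nonlinear equations: modular forms have a natural boundary and still satisfy (1.1). Proofs of differential transcendence usually start instead from a difference equation, as in [11, 12], and we have none here.

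Our main tool is a criterion that needs only the behavior of a measure near one edge of its support. We show that a Stieltjes transform with a sufficiently thin Lifshitz tail can satisfy (1.1) only if the equation continues it analytically through the spectrum near that edge.

We shall proceed as follows. In section 2 we write $F$ as a Stieltjes transform, and in section 3 we prove the criterion. Section 4 supplies the estimates that give Theorem 2 and settle $F$ for $c\ne1$. In section 5 we prove Theorem 3, which also covers the critical point $c=1$. Section 6 contains the proof of Theorem 4. In section 7 we complete Theorem 1 and return to the saddle point equation of [4]. Section 8 discusses what remains open.

## 2 The generating function and its spectral measure

Let $T$ be a Galton–Watson tree with offspring law $p$ and initial vertex $v$. Attach one extra vertex $o$ to $v$. A vertex $u\in T$ with $K_u$ children then has degree $d_u=K_u+1$. Let $f_T(n)$ be the probability that the walk started at $o$ first returns after $2n$ steps, and set

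$$Y_T(x)=\sum_{n\ge1}f_T(n)x^n,\qquad f(n)=\langle f_T(n)\rangle,\qquad F=\langle Y_T\rangle. \tag{2.1}$$

Angular brackets denote averages over the tree.

This is the quantity described in the introduction. Indeed, bounded neighborhoods in our random graphs converge in law to those of a tree whose branches at the root are independent copies of $T$ [13]. Before its first return, the walker sees only the branch entered at the first step. For Erdős–Rényi graphs, $p$ is Poisson with mean $c$.

Write $Y_u$ for the function (2.1) of the subtree starting at $u$, with the parent of $u$ in the role of $o$. After arriving at $u$, the walker makes some number of excursions into the subtrees of the children $i$ and then steps back. Summing the geometric series gives

$$Y_u=\frac{x}{d_u}\sum_{l\ge0}\Big(\frac1{d_u}\sum_iY_i\Big)^l=\frac{x}{1+\sum_i(1-Y_i)}. \tag{2.2}$$

If every vertex has $k$ children, (2.2) is a quadratic equation for $F$. This is the "if" part of Theorem 2.

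Let $\mathbf W$ be the transition matrix restricted to $T$. It is a self-adjoint contraction for the scalar product weighted by the degrees, and $f_T(n)=(\mathbf W^{2n-2})_{vv}/d_v$. By the spectral theorem for $\mathbf W^2$, there is a positive measure $\mu_T$ on $[0,1]$ with $f_T(n)=\int s^{n-1}d\mu_T(s)$. With $\mu=\langle\mu_T\rangle$, we obtain

$$f(n)=\int s^{n-1}d\mu(s),\qquad F(x)=\int\frac{d\mu(s)}{x^{-1}-s}. \tag{2.3}$$

Thus $F$ is the Stieltjes transform of $\mu$, evaluated at $1/x$.

We shall also use the ordinary Galton–Watson tree $\mathcal T$, with no extra vertex and with the walk started at its root. When $p$ has mean above 1, let $f^\infty(n)$ be the averaged first return probability conditioned on $\mathcal T$ being infinite. For Poisson $p$, this conditioning describes the giant component [13].

The tree $\mathcal T$ is infinite if the branch $T$ entered by the walker is infinite, or if another branch is. The second event has positive probability and is independent of $T$. Hence

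$$f^\infty(n)=\langle\chi(T)f_T(n)\rangle, \tag{2.4}$$

where $\chi$ takes one positive value on finite trees and another on infinite trees. The measure associated with $f^\infty$ therefore lies between two positive multiples of $\mu$.

Below, $a$ and $C$ denote positive constants that may change from line to line.

## 3 A criterion for differential transcendence

It is convenient to place the edge of the spectrum at infinity first.

**Proposition 5.** *Let $\nu$ be a finite positive measure on $[0,\infty)$ with unbounded support, such that $\int e^{a\sqrt t}\,d\nu(t)<\infty$ for some $a>0$. Suppose that*

$$S(\zeta)=\int\frac{d\nu(t)}{\zeta-t}$$

*is differentially algebraic. Then:*

*(i) $\nu$ has a real-analytic density on some half-line $(t_0,\infty)$;*

*(ii) there is an exponent $A$ such that $\nu([t,\infty))\ge\exp(-t^A)$ for all large $t$.*

The proof uses two classical ideas. One is quasi-analyticity in the sense of Watson and Carleman. The other, familiar from the study of the Stokes phenomenon [14], is to compare two solutions with the same asymptotic expansion.

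*Proof. Step 1: asymptotic expansions.* Let $\delta(\zeta)$ be the smaller of 1 and the distance from $\zeta$ to $[0,\infty)$. Let $\mathcal G$ consist of the functions $u$, holomorphic off $[0,\infty)$, that admit a formal series $\hat u=\sum_{k\ge0}u_k\zeta^{-k}$ and constants $B,J$ with

$$|u(\zeta)-u_{<n}(\zeta)|\le B^{n+1}(2n)!\,|\zeta|^{-n}\,\delta(\zeta)^{-J}\qquad(n\ge0,\ |\zeta|\ge1). \tag{3.1}$$

Here $u_{<n}$ is the sum of the terms of $\hat u$ with $k<n$. Letting $\zeta\to-\infty$ gives $|u_n|\le B^{n+1}(2n)!$.

The identity

$$u\tilde u-(u\tilde u)_{<n}=(u-u_{<n})\tilde u+\sum_{k<n}u_k\zeta^{-k}(\tilde u-\tilde u_{<n-k})$$

and the inequality $(2k)!\,(2n-2k)!\le(2n)!$ show that $\mathcal G$ is an algebra. It contains the constants and $1/\zeta$.

It also contains every derivative of $S$. The moments of $\nu$ satisfy $\nu_n\le Ca^{-2n}(2n)!$, and

$$S(\zeta)=\sum_{k<n}\nu_k\zeta^{-k-1}+\zeta^{-n}\int\frac{t^n\,d\nu(t)}{\zeta-t}.$$

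The $j$-th derivative of the last term is bounded by $2^j(n+j)^j\nu_n|\zeta|^{-n}\delta^{-j-1}$. At most $j+1$ terms of the differentiated sum have order $\zeta^{-n}$ or smaller, and each is bounded by $(n+j)^j\nu_k|\zeta|^{-n}$. This proves (3.1) for $S^{(j)}$, with a series that has no constant term.

Finally, an element of $\mathcal G$ with $\hat u=0$ vanishes identically. To see this, put $\zeta=-\xi^2$ with $\operatorname{Re}\xi\ge1$. For $t\ge0$ we have $|\zeta-t|=|\xi+i\sqrt t|\,|\xi-i\sqrt t|\ge1$, so $\delta=1$. Choosing $n=\lfloor|\xi|/(2e\sqrt B)\rfloor$ in (3.1) gives $|u|\le Ce^{-a|\xi|}$. A bounded holomorphic function on a half-plane that is not identically zero satisfies $\int\log|u|\,(1+y^2)^{-1}dy>-\infty$ along the boundary $\xi=1+iy$. Our bound makes this integral diverge, so $u\equiv0$.

*Step 2: continuation through the cut.* Choose an equation (1.1) for $S$ of least total degree in the unknown and its derivatives. Let $r$ be its order and $D$ its degree in $\zeta$. Write $\mathbf y=(y_0,\dots,y_r)$ and $\mathbf y(\zeta)=(S,\dots,S^{(r)})$, and use the maximum norm. Differentiating the equation gives

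$$\mathbf y'=V(\zeta,\mathbf y)\equiv(y_1,\dots,y_r,\tilde Q/Q), \tag{3.2}$$

where

$$Q=\frac{\partial P}{\partial y_r},\qquad \tilde Q=-\frac{\partial P}{\partial\zeta}-\sum_{j<r}y_{j+1}\frac{\partial P}{\partial y_j}.$$

By minimality, $q(\zeta)=Q(\zeta,\mathbf y(\zeta))$ is not identically zero. Since $\zeta^{-D}q\in\mathcal G$, Step 1 shows that the expansion of $q$ has a nonzero leading term $\kappa\zeta^\alpha$, with $\alpha\le D$. Set

$$\ell=2(D-\alpha)+1,\qquad \zeta_\pm=t\pm i\,t^{-2\ell-1}.$$

At these points $\delta^{-J}$ is a fixed power of $t$, while $n$ in (3.1) is arbitrary. Therefore, as $t\to\infty$,

$$\mathbf y(\zeta_\pm)\to0,\qquad q(\zeta_\pm)\sim\kappa t^\alpha,\qquad \mathbf y(\zeta_+)-\mathbf y(\zeta_-)=O(t^{-2\ell-1}). \tag{3.3}$$

Let $\Pi$ be the polydisc of radius $2t^{-\ell}$ centered at $(\zeta_+,\mathbf y(\zeta_+))$. On $\Pi$, the polynomials $Q,\tilde Q$ and their first derivatives are $O(t^D)$. Since $\ell>D-\alpha$, we have $|Q|\ge|\kappa|t^\alpha/2$ on $\Pi$ for large $t$. Since $\ell>2(D-\alpha)$, the field $V$ is then bounded by $t^\ell$ on $\Pi$ and has Lipschitz constant at most $t^\ell$ in $\mathbf y$.

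By (3.3), $\Pi$ contains the polydiscs of radius $t^{-\ell}$ around both points $(\zeta_\pm,\mathbf y(\zeta_\pm))$. Cauchy's existence theorem gives holomorphic solutions of (3.2) with these initial data on the discs $|\zeta-\zeta_\pm|<t^{-2\ell}$, with graphs in $\Pi$. By uniqueness, they agree with $\mathbf y(\zeta)$ in the upper and lower half-plane respectively. Both discs contain the real point $t$.

Thus $S$ continues analytically across a half-line $(t_0,\infty)$, to a function $S_+$ from above and to $S_-$ from below. By Stieltjes inversion, $\nu$ has the analytic density $\psi=(S_--S_+)/2\pi i$ there. This proves (i).

*Step 3: the lower bound.* The vector $\Delta=(\psi,\dots,\psi^{(r)})$ is a constant multiple of the difference of two solutions of (3.2) lying in $\Pi$. Consequently

$$|\Delta'(t)|\le t^\ell|\Delta(t)|\qquad(t>t_0). \tag{3.4}$$

The support of $\nu$ is unbounded, so $\Delta(t_1)\neq0$ for some $t_1>t_0$. Grönwall's inequality gives $|\Delta(t)|\ge|\Delta(t_1)|\exp(-t^{\ell+1})$ for $t\ge t_1$.

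Put $h=\varepsilon(t+1)^{-\ell}$ with $0<\varepsilon\le1$. On $[t,t+h]$, (3.4) gives $|\psi^{(r+1)}|\le e(t+1)^\ell|\Delta(t)|$. By equivalence of norms on polynomials of degree at most $r$, the Taylor polynomial of $\psi$ of degree $r$ at $t$ has $L^1$ norm at least $a_rh^{r+1}|\Delta(t)|$ on this interval, where $a_r>0$ depends only on $r$. Subtracting the Taylor remainder, we get

$$\nu([t,t+h])=\int_t^{t+h}|\psi|\ \ge\ (a_r-e\varepsilon)\,h^{r+1}|\Delta(t)|.$$

For small fixed $\varepsilon$, this proves (ii) with $A=\ell+2$. ∎

We now bring the edge back to a finite point.

**Corollary 6.** *Let $\mu$ be a finite positive measure on $[0,b)$ whose support has supremum $b$, and let $\mu_n$ be its moments. Its Stieltjes transform is differentially transcendental in each of the following cases:*

*(a) $\mu_n\le Cb^n\exp(-an^{1/3})$, and $\mu$ has atoms arbitrarily close to $b$;*

*(b) $\mu_n=O(b^n\exp(-n^\gamma))$ for every $\gamma<1$.*

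*Proof.* Put $t=1/(b-s)$ and $\zeta=1/(b-u)$. Let $\nu$ be $t$ times the image of $\mu$ under $s\mapsto t$.

Suppose $\mu_n\le Cb^ne^{-an^\gamma}$ with $0<\gamma<1$. Markov's inequality gives $\mu([b-b\varepsilon,b))\le Ce^{2\varepsilon n-an^\gamma}$ for $\varepsilon\le1/2$. Taking $n=\lfloor(a/4\varepsilon)^{1/(1-\gamma)}\rfloor$, we find that $\nu$ is finite and that, with new constants,

$$\nu([t,\infty))\le C\exp\big(-a\,t^{\gamma/(1-\gamma)}\big).$$

For $\gamma\ge1/3$, the measure $\nu$ therefore meets the growth assumption of Proposition 5. The two transforms are related by

$$\int\frac{d\mu(s)}{u-s}=\zeta\int\frac{d\nu(t)}{\zeta-t},$$

so one is differentially algebraic exactly when the other is. Case (a) contradicts (i). Case (b), with $\gamma$ close to 1, contradicts (ii). ∎

## 4 Estimates at the spectral edge

**Graphs with leaves.** Suppose that $0<p_0<1$. Then finite trees of arbitrarily large size occur with positive probability.

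Let $T$ have $L$ vertices, and let $\lambda_T$ be the largest eigenvalue of $\mathbf W$. The number $1-\lambda_T$ is the minimum of

$$\frac{\sum_{\text{edges }uu'}(\phi_u-\phi_{u'})^2}{\sum_ud_u\phi_u^2}$$

over nonzero $\phi$ with $\phi_o=0$. By Cauchy–Schwarz along a path from $o$, the numerator is at least $\max\phi^2/L$. The denominator is at most $2L\max\phi^2$. In the other direction, we may take $\phi=1$ on $T$. Hence

$$\frac1{2L^2}\le1-\lambda_T\le\frac1{2L-1}. \tag{4.1}$$

The Perron eigenvector does not vanish at $v$, so $\lambda_T^2$ is an atom of $\mu_T$. By (4.1), the atoms of $\mu$ accumulate at 1 from below.

To apply Corollary 6(a) with $b=1$, we need

$$f(n)\le C\exp(-an^{1/3}). \tag{4.2}$$

In the supercritical case, we use the following theorem of Heydenreich, Müller and Terveer [15, Theorem 1.1], which completes work of Piau [16].

> For a nondegenerate offspring law with mean in $(1,\infty)$, there is $a>0$ such that the probability for the walk on $\mathcal T$ to be at the root at time $t$, averaged over $\mathcal T$ conditioned to be infinite, is at most $\exp(-at^{1/3})$.

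A first return is a return, so this bounds $f^\infty(n)$. By (2.4), it gives (4.2).

For a Poisson law with $c\ne1$, the size of the tree satisfies

$$\Pr(|T|=L)=\frac{e^{-cL}(cL)^{L-1}}{L!}\le\frac{(ce^{1-c})^L}{c},\qquad ce^{1-c}<1. \tag{4.3}$$

If $c<1$, the tree is almost surely finite, and (4.1) gives $f_T(n)\le(1-1/(2L^2))^{2n-2}$. Treating $L\le n^{1/3}$ and $L>n^{1/3}$ separately proves (4.2) again.

Corollary 6(a) now shows that $F$ is differentially transcendental for Erdős–Rényi graphs with $c\ne1$, and under the assumptions of Theorem 2 when the smallest nonzero degree is 1. By (2.4), the same atoms and the same bound are present on the giant component, so the conclusion holds there too.

**Graphs with all degrees at least 3.** Now let $k\ge2$ be the smallest possible number of children. Suppose that $p_k<1$ and that $p$ has finite mean $\bar k$. Put

$$b=\frac{4k}{(k+1)^2},\qquad y_*=\frac{k+1}{2k}\le\frac34.$$

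Here we shall show that the tail of $\mu$ is too thin for a differential equation. Tails of this kind are known for the Anderson model on the Bethe lattice [17, 18]. For our walk, (2.2) gives a short direct proof.

**Lemma 7.** *Under these assumptions, $f(n)^{1/n}\to b$, and $f(n)\le Cb^n\exp(-an/\log^2n)$ for $n\ge2$.*

*Proof.* Let $v$ be generation 0. With positive probability, every vertex in generations $0,\dots,L-1$ has exactly $k$ children. Within this region, the walker's generation goes up with probability $k/(k+1)$ and down with probability $1/(k+1)$. The corresponding $L\times L$ tridiagonal matrix has largest eigenvalue $\sqrt b\cos(\pi/(L+1))$. Since $L$ is arbitrary, $\liminf f(n)^{1/n}\ge b$.

For the upper bound, take $n$ large and set

$$R=\lceil2\log_2n\rceil+1,\qquad\beta=\frac{1-p_k}2,\qquad\eta=\frac\beta{3R}.$$

Let $H$ be the least multiple of $R$ with $H\ge n$. Killing the walker at generation $H$ does not affect $f_T(n)$. The killed generating functions vanish at generation $H$. For $x>0$, they obey (2.2) at earlier generations as long as the denominators are positive.

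At $x=1/b$, induction in (2.2) gives $Y_u\le y_*$ everywhere, because the denominator is at least $1+k(1-y_*)=(k+1)/2$. Hence $f_T(n)\le b^n$ for every tree.

Now take $x=(1+\eta^2)/b$ and define $e_u=\max(Y_u/y_*-1,\,-\eta)$. Suppose that all children of $u$ have $e_i\le\eta$, so that $Y_i\le7/8$. Let $\bar e$ be the mean of $e_i$ over the first $k$ children. Each further child adds at least $1/8$ to the denominator of (2.2), and so

$$\frac{Y_u}{y_*}\le\frac{1+\eta^2}{1-\bar e+\mathbf 1_{K_u>k}/(4k+4)}.$$

Since $|\bar e|\le\eta$ and $\eta$ is small, this implies

$$e_u\le\bar e+3\eta^2,\qquad\text{and}\qquad e_u=-\eta\quad\text{if }\bar e\le0\text{ and }K_u>k. \tag{4.4}$$

From a vertex $u$, descend $R-1$ generations, always through one of the first $k$ children. This reaches $k^{R-1}\ge n^2$ vertices. Call $u$ *good* if a fraction at least $\beta$ of them have more than $k$ children. By Hoeffding's inequality, this fails with probability at most $e^{-2\beta^2n^2}$.

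Suppose that $u$ is good and that $e\le0$ at all its descendants $R$ generations below. By (4.4), all intermediate vertices have $e\le3R\eta^2\le\eta$, so (4.4) applies throughout. The mean of $e$ over the $k^{R-1}$ selected vertices is at most $-\beta\eta+3\eta^2$. Each of the remaining $R-1$ averaging steps adds at most $3\eta^2$. Thus

$$e_u\le-\beta\eta+3R\eta^2=0.$$

If all vertices in generations $0,R,\dots,H-R$ are good, it follows that $Y_v\le y_*$, and hence $f_T(n)\le x^{-n}$. Being good depends only on the subtree of a vertex, and these generations contain at most $n\bar k^n$ vertices on average. Therefore

$$f(n)\le b^n\left[(1+\eta^2)^{-n}+n\bar k^ne^{-2\beta^2n^2}\right].$$

Since $\eta$ is of order $1/\log n$, this proves the lemma. ∎

By Lemma 7, $\mu$ is carried by $[0,b)$ and its support has supremum $b$. Corollary 6(b) applies, and the proof of Theorem 2 is complete.

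## 5 Algebraic independence of return probabilities

At $c=1$ the bound (4.3) gives no decay, so a different argument is needed. The one below works for every algebraic $c>0$.

We first need the fact that an algebraic differential equation imposes a recursion on Taylor coefficients. This goes back to Hurwitz, and the link with finitely generated coefficient fields to Ritt and Gourin [19]. We include a version that also covers partial differential equations.

**Lemma 8.** *Let $\mathbb K$ be a field of characteristic zero with a derivation $\partial$. Let $y=\sum y_nt^n\in\mathbb K[[t]]$ and $\vartheta=t\,d/dt$. Suppose that $t$ and the series $\vartheta^i\partial^jy$, with $(i,j)$ in a finite set $I$, satisfy a nonzero polynomial relation over $\mathbb K$. Then there are $a_{ij}\in\mathbb K$, not all zero, and a finite set $E\subset\mathbb K$ such that, for all large $n$,*

$$\sum_{(i,j)\in I}a_{ij}\,n^i\,\partial^jy_n\in\mathbb Z\big[E,\ \partial^jy_k:\ k<n,\ j\ge0\big]. \tag{5.1}$$

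*Proof.* Choose a relation $P$ of least total degree in the variables $\vartheta^i\partial^jy$, and let $E$ be its set of coefficients. By minimality, its partial derivatives $P_{ij}$ with respect to these variables do not all vanish on $y$. Write $P_{ij}(y)=a_{ij}t^\tau+O(t^{\tau+1})$, with $\tau$ chosen so that some $a_{ij}\ne0$.

Let $y_{<n}$ be the truncation of $y$. Taylor's formula gives

$$P(y_{<n})=-\sum P_{ij}(y)\,\vartheta^i\partial^j(y-y_{<n})+O(t^{2n}).$$

For $n>\tau$, the coefficient of $t^{n+\tau}$ in this identity gives (5.1). ∎

For an ordinary equation, take $\mathbb K=\mathbb C$ and only $j=0$. The factor $\sum_ia_{i0}n^i$ is nonzero for large $n$. So *the coefficients of a differentially algebraic series lie in a finitely generated extension of $\mathbb Q$*. Theorem 3 will therefore imply that $F$ is differentially transcendental at every algebraic $c>0$, including $c=1$.

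**A triangular formula.** For any offspring law, let $d=K+1$ and $m_j=\langle d^{-j}\rangle$. As in moment computations for sparse random matrices [7, 20], group the first return paths into shapes by labeling the children of each vertex in order of first visit. There are finitely many shapes of each length.

Suppose that a shape leaves the vertex $u\ne o$ a total of $n_u$ times and visits $j_u$ of its children. The visited children can be chosen in $(d_u-1)\cdots(d_u-j_u)$ ways. By independence of the degrees,

$$f(n)=\sum_{\text{shapes}}\ \prod_{u\neq o}\left\langle\frac{(d-1)(d-2)\cdots(d-j_u)}{d^{\,n_u}}\right\rangle. \tag{5.2}$$

Since $n_u\ge j_u+1$, each factor is an integer combination of $m_1,\dots,m_{n_u}$. For example,

$$\begin{aligned}f(1)&=m_1,\qquad f(2)=m_1(m_1-m_2),\\ f(3)&=m_2(m_2-m_3)+m_1^2(m_1-3m_2+2m_3)+m_1(m_1-m_2)^2.\end{aligned}$$

At $c=8$ these give $f(2)\approx0.01332$ and $f(3)\approx0.00289$. The simulations of [4] found $0.01335$ and $0.0029$.

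By parity, $n_u\le n$. Equality requires that $u=v$ and that the walker is at $v$ at all odd times. Such shapes correspond to partitions $\mathcal P$ of the $n-1$ intermediate even times, according to the child visited. It follows that

$$f(n)=\Lambda_n\,m_n+\tilde\Lambda_n,\qquad \Lambda_n=\sum_{\mathcal P}(-1)^{|\mathcal P|}\,|\mathcal P|!\prod_{B\in\mathcal P}m_{|B|}, \tag{5.3}$$

where $\Lambda_n$ and $\tilde\Lambda_n$ are integer polynomials in $m_1,\dots,m_{n-1}$. The polynomial $\Lambda_n$ is nonzero: $\Lambda_1=1$, and for $n\ge2$ its only linear term is $-m_{n-1}$.

**The Poisson case.** Here

$$m_{j+1}=\frac{e^{-c}}c\,\omega_j(c),\qquad\omega_j(c)=\sum_{d\ge1}\frac{c^d}{d!\,d^{\,j}}.$$

With $\vartheta=c\,d/dc$, we have $\omega_0=e^c-1$, $\vartheta\omega_0=c(\omega_0+1)$ and $\vartheta\omega_j=\omega_{j-1}$ for $j\ge1$. Each $\omega_j$ is an $E$-function, since the numbers $d^{-j}$ are bounded and their common denominators $\operatorname{lcm}(1,\dots,d)^j$ grow at most exponentially. We use the Siegel–Shidlovskii theorem [21].

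> Let $E$-functions $E_1,\dots,E_r$ solve a first-order linear differential system with coefficients in $\overline{\mathbb Q}(c)$. At a nonzero algebraic point that is not a pole of the coefficients, the transcendence degree of their values over $\mathbb Q$ equals the transcendence degree of the functions over $\mathbb C(c)$.

The $\omega_j$ are a classical example in this theory [21], and they are algebraically independent over $\mathbb C(c)$. For completeness, here is a proof by induction, starting from the transcendental function $\omega_0$.

Suppose that $\omega_0,\dots,\omega_{j-1}$ are independent and that $\omega_j$ is algebraic over $\mathbb L=\mathbb C(c,\omega_0,\dots,\omega_{j-1})$. Let $X^l+a_1X^{l-1}+\cdots$ be its minimal polynomial. Applying $\vartheta$ gives a relation of lower degree, whose leading coefficient $l\omega_{j-1}+\vartheta a_1$ must vanish. So $U=-a_1/l\in\mathbb L$ satisfies $\vartheta U=\omega_{j-1}$.

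If $j\ge2$, the derivation $\mathcal D=\partial/\partial\omega_{j-1}$ of $\mathbb L$ commutes with $\vartheta$, as one checks on the generators. Then $\vartheta(\mathcal DU)=1$. If $j=1$, the derivation $\mathcal D=(\omega_0+1)\partial/\partial\omega_0$ commutes with $\vartheta$, and $\vartheta(\mathcal DU-U)=1$. Either way, a function meromorphic on $\mathbb C$ has derivative $1/c$, which is impossible.

*Proof of Theorem 3.* Apply the Siegel–Shidlovskii theorem to $1,\omega_0,\dots,\omega_{n-1}$, whose system has its only finite pole at $c=0$. For algebraic $c>0$, the values $\omega_0(c),\dots,\omega_{n-1}(c)$ are algebraically independent. They lie in $\mathbb Q(c,m_1,\dots,m_n)$, because $e^{-c}=1-cm_1$. Hence $m_1,\dots,m_n$ are algebraically independent.

In particular, no $\Lambda_n$ vanishes. We can then solve (5.3) successively for the $m_n$, so that $\mathbb Q(f(1),\dots,f(n))=\mathbb Q(m_1,\dots,m_n)$. This field has transcendence degree $n$. ∎

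The argument also solves an inverse problem. The polynomials in (5.3) do not depend on $p$. For algebraic $c>0$, any offspring law with the same $f(n)$ as the Poisson law therefore has the same $m_n$. These moments determine the law of the bounded variable $1/d$, so that offspring law is itself Poisson with mean $c$.

## 6 The dependence on the mean degree

One might still hope for an evolution equation in $c$, like the Burgers equation satisfied by the resolvent of the semicircle law. We exclude this by counting poles, in the spirit of the solvability test of Guttmann and Enting [22].

*Proof of Theorem 4.* By (5.2), each $f(n)$ is an entire function of $c$. A polynomial relation among $c$, $x$ and the derivatives $\partial_c^i\partial_x^jF$ that holds on an interval therefore also holds near $c=0$.

For $0<c<1$, we can sum over finite ordered trees:

$$F(c,x)=\sum_T\frac{e^{-c|T|}\,c^{|T|-1}}{\prod_uK_u!}\,Y_T(x)=\sum_{n\ge0}c^n\,\Phi_n(x). \tag{6.1}$$

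There are at most $4^L$ ordered trees of size $L$, and $|Y_T|\le1$ for $|x|\le1$. The first sum thus converges uniformly for small complex $c$, which justifies the rearrangement. The rational function $\Phi_n$ is a linear combination of the $Y_T$ with $|T|\le n+1$, and the trees with $|T|=n+1$ enter with positive weights.

Let $Z_n\subset\mathbb C$ be the set of all poles of $\Phi_0,\dots,\Phi_n$. By the spectral representation, every pole of every $Y_T$ is simple and has negative residue. A pole therefore cannot cancel at the smallest tree size at which it occurs. So $Z_n$ contains all poles of all $Y_T$ with $|T|\le n+1$.

For a path with $L$ vertices, $\mathbf W$ has eigenvectors $(\sin j\varphi)_{j=1}^L$ and eigenvalues $\cos\varphi$, where $\cos L\varphi=0$. This gives poles at $x=\cos^{-2}(\pi l/2L)$ for odd $l<L$. Each odd prime $L$ contributes $(L-1)/2$ poles, distinct from those of the other primes. Hence

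$$|Z_n|/n\to\infty. \tag{6.2}$$

Suppose that $F$ satisfies an algebraic partial differential equation. After multiplication by a power of $c$, it can be written in terms of $\vartheta=c\,\partial_c$ and $\partial=\partial_x$. Apply Lemma 8 with $\mathbb K=\mathbb C(x)$, $t=c$ and $y_n=\Phi_n$.

Let $J$ be the largest $j$ for which some $a_{ij}$ is nonzero. For large $n$, the rational function $\sum_ia_{iJ}(x)n^i$ is nonzero, and its number of zeros is bounded independently of $n$. By (5.1), a point of $Z_n\setminus Z_{n-1}$ must be one of these zeros, or one of the finitely many poles of the $a_{ij}$ and of the elements of $E$. Otherwise the left side of (5.1) would have a pole there and the right side would not. Thus $|Z_n|=O(n)$, contradicting (6.2). ∎

## 7 Spectra and the saddle point equation

It remains to prove the spectral statements of Theorem 1. Let $\mathbf A$ be the adjacency matrix and $\mathbf D$ the degree matrix. The limiting eigenvalue distributions of $\mathbf A$, $\mathbf D-\mathbf A$ and $\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ are the averaged spectral measures at the root of the Poisson tree $\mathcal T$. For the first two, see [23] and [15, section 1.2]. For the third, which is bounded, this follows from convergence of moments. Any fixed convention for isolated vertices changes the Stieltjes transform only by a rational function. The giant component corresponds to conditioning on $\mathcal T$ being infinite.

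Atoms come from the construction of [9, 10]. Attach two copies of a finite tree $T$ to the same vertex $o$. Take an eigenvector of the matrix restricted to one copy, place its negative on the other copy, and extend by zero. The result is an eigenvector on the whole graph. This pattern occurs in $\mathcal T$ with positive probability, with the root at a point where the eigenvector is nonzero. For $c>1$, it also occurs with positive probability when $\mathcal T$ is infinite. Its eigenvalue is therefore an atom in both settings.

Take for $T$ a star with $j$ leaves, attached at its center. This gives the adjacency eigenvalue $\sqrt j$, and a Laplacian eigenvalue at least as large as the diagonal entry $j+1$. Both distributions thus have arbitrarily large atoms.

On the other hand, $-\mathbf D\le\mathbf A\le\mathbf D$ and $0\le\mathbf D-\mathbf A\le2\mathbf D$. By the min–max principle, each limiting distribution gives the set $|\lambda|>s$ a mass of at most $2\Pr(K>s/2)$, where $K$ is Poisson. Conditioning on an infinite tree costs only a constant factor.

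Proposition 5(i) now shows that the Laplacian transform is differentially transcendental for every $c>0$. The adjacency distribution is symmetric, so its transform at $\lambda$ equals $\lambda S(\lambda^2)$, where $\nu$ is its image under squaring. Proposition 5(i) applies to this $\nu$ too.

For the normalized Laplacian, it suffices to treat the symmetric spectral measure of the transition matrix. Its even moments are the averaged probabilities $G(n)$ of being at the root after $2n$ steps.

First let $c\ne1$. Take the image of this measure under squaring and remove its atom at 1, which changes the transform by a rational function. By (4.1) and the construction above, the remaining atoms accumulate at 1. Infinite trees contribute at most $e^{-an^{1/3}}$ to the $n$-th moment, by the theorem of [15] quoted in section 4.

On a finite tree with $L$ vertices, a nonconstant eigenvector changes sign. The argument for (4.1) and the symmetry of the spectrum then give $1-|\lambda|\ge1/(2L^2)$ for every eigenvalue $\lambda\ne\pm1$. By (4.3), finite trees also contribute $O(e^{-an^{1/3}})$. Corollary 6(a) applies, with or without the conditioning.

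For $c=1$, expand $G(n)$ in shapes as in (5.2). A root with $n_0$ departures and $j_0\ge1$ visited children contributes

$$\Big\langle\frac{K(K-1)\cdots(K-j_0+1)}{K^{n_0}}\,\mathbf 1_{K\ge1}\Big\rangle=c\,\Big\langle\frac{(d-1)\cdots(d-j_0+1)}{d^{\,n_0}}\Big\rangle.$$

At most two vertices are left $n$ times, and there are two only when the walk stays on one edge. Thus $G(n)$ is a quadratic polynomial in $m_n$ over $\mathbb Z[c,m_1,\dots,m_{n-1}]$, with leading term $cm_n^2$. By induction, $m_n$ is algebraic over $\mathbb Q(G(1),\dots,G(n))$. The $G(n)$ therefore generate a field of infinite transcendence degree, and Lemma 8 completes the proof of Theorem 1. ∎

We finally return to the saddle point equation of [4], which reads, with $w=1/z$,

$$g(\rho)=-ic\left(e^{-i\rho w}-1-\rho\,e^{-i\rho w}\int_0^\infty d\rho'\,\frac{J_1(2\sqrt{\rho\rho'})}{\sqrt{\rho\rho'}}\,e^{ig(\rho')-i\rho'w}\right). \tag{7.1}$$

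The usual correspondence between such equations and tree recursions suggests, for $\operatorname{Im}w<0$,

$$g_*(\rho,w)=-ic\,\Big\langle e^{-i\rho w(1-Y_T(w^{-2}))}-1\Big\rangle. \tag{7.2}$$

This does solve (7.1). The spectral representation shows that $wY_T$ is bounded uniformly in $T$ and has nonnegative imaginary part. By (2.2) and the Poisson law,

$$e^{ig_*(\rho')-i\rho'w}=\langle e^{-\sigma\rho'}\rangle,\qquad\sigma=\frac{i}{wY_T},\qquad\operatorname{Re}\sigma\ge|\operatorname{Im}w|.$$

Substituting this in (7.1) and using

$$\rho\int_0^\infty\frac{J_1(2\sqrt{\rho\rho'})}{\sqrt{\rho\rho'}}\,e^{-\sigma\rho'}d\rho'=1-e^{-\rho/\sigma}$$

returns (7.2).

The function $g_*$ is entire in $\rho$, and $g_*=-cw\,(1-F(w^{-2}))\,\rho+O(\rho^2)$. It is thus the solution that yields the true first return probabilities under the prescription of [4].

*For every $c>0$, there is no nonzero polynomial relation among $\rho$, $w$, $g_*$ and the $w$-derivatives of $g_*$.* Given one, we could write $g_*=\rho h$, divide by the highest common power of $\rho$, and set $\rho=0$. This would give a nontrivial equation (1.1) for $h(0,w)$, contradicting Theorem 1.

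## 8 Outlook

We have shown that the algebraic form of the approximations in [4] cannot persist in the exact answer, even if algebraic functions are replaced by arbitrary solutions of algebraic differential equations. For $c\ne1$, the cause is the coexistence of a Lifshitz tail with atoms. For algebraic $c$ there is a second, arithmetic cause: every further pair of steps brings in a new algebraically independent number.

Nor does the expansion in $1/c$ converge. Since $m_2=\int_0^1e^{-ct}\log\frac1{1-t}\,dt$, Watson's lemma gives, already for four steps,

$$f(2)\sim\frac1{c^2}\Big(1-\sum_{j\ge1}\frac{(j-1)!}{c^{\,j}}\Big).$$

The first three terms of this divergent series agree with the second-order formula of [4].

Our theorems do not exclude infinite sums, definite integrals, or special functions outside the differentially algebraic class. Examples of the latter are the gamma function and Bessel functions with the variable in the index. An exact expression for the solution (7.2) must involve some ingredient outside that class.

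Theorem 2 leaves open the irregular graphs whose smallest degree is exactly 2. There, long chains keep the tail of $\mu$ too thick for Corollary 6(b), and no finite branches supply the atoms needed for Corollary 6(a). By Piau's bound for leafless trees [16] and Proposition 5(i), it would suffice to show that $\mu$ has no analytic density on any interval $(1-\varepsilon,1)$. We expect this to be true but have not proved it.
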